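# Reverse Influence Sets for Concave Diffusion of Any Depth: A Tight Logarithmic Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fastest algorithms for influence maximization sample *reverse influence (RI) sets*: random node sets that meet each seed set with the probability that it activates a given target. Tang, Shi, and Xiao asked which diffusion models admit such sets. Exact RI sets can fail to exist at a single node with diminishing returns, and replacing such nodes one at a time gives an error bound that grows with the length of the diffusion.

This paper shows that the error need not grow. We consider *concave diffusion models*, in which each node's activation level is a nondecreasing concave function, vanishing at zero, of a nonnegative weighted sum of its inputs. With $n$ candidate seeds, every such model has RI sets that are accurate within a factor $O(\log n)$ on all seed sets, whatever the size of the network and the number of rounds. The factor is optimal. Equivalently, deep submodular functions of unrestricted size and depth are at worst a factor $\Theta(\log n)$ from coverage functions.

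For an explicit acyclic network with piecewise-linear responses, the sets can be generated in expected polynomial time. Near-linear time suffices if a parameter that we call the overload is polynomially bounded. We also show that every deep submodular function is determined within $1\pm\varepsilon$ by its singleton values and $\mathrm{poly}(n/\varepsilon)$ bits, although we give no efficient encoding. The results do not cover the general threshold model with binary states.

**Keywords:** Influence maximization; sampling; coverage functions; deep submodular functions

## 1. INTRODUCTION

Influence maximization is the task of choosing $k$ seeds in a network so that the diffusion they start spreads as widely as possible [14]. Its scalable solutions descend from the reverse sampling method of Borgs et al. [6], which turns the task into maximum coverage. Tang, Shi, and Xiao [21] isolated what the method needs from a diffusion model. For each target $v$, there must be a random set $R$ that meets any seed set $S$ with the probability that $S$ activates $v$. They called $R$ an RI set, and left open the characterization of the models for which RI sets can be produced.

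Exact RI sets are fragile. Suppose that a node has three neighbors and responds to $s$ active ones with activation $\min\{s,2\}/2$. Each neighbor would have to lie in $R$ with probability $1/2$, while no two could lie in $R$ together. This is impossible. So even the simplest saturation rules out exact RI sets, and the useful question is how well approximate ones can do.

One layer of concave responses can be approximated within a constant factor [10]. A diffusion, however, composes such responses for arbitrarily many rounds. The resulting functions are known in machine learning as *deep submodular functions* [5, 11], and their class grows strictly with depth [5]. General monotone submodular functions can be a factor $\tilde\Omega(n^{1/3})$ away from every coverage function [4, 10]. One might therefore expect a long diffusion to drift polynomially far from anything that RI sets can represent.

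**Contributions.** We show that the worst-case loss is $\Theta(\log n)$ at every depth. The upper bound has two steps. First, we prune the unrolled diffusion, without changing its value on any seed set, so that all seeds together send each node at most $n$ times its capacity. Second, we group the nodes into $O(\log n)$ levels according to this ratio. We then run reverse random walks in which influence suffers collisions only when it moves to a higher level. The length of the diffusion plays no role.

Our results are as follows.

1. Every concave diffusion model has RI sets of distortion $4e(1+\log_2 n)$, and some require distortion $\Omega(\log n)$. (Section 3)

2. For an explicit capped circuit of size $M$, such a set can be generated in $O(n^2M)$ expected time. If the circuit has overload $\Gamma$, a set of distortion $O(\log 2\Gamma)$ takes $O(M\log 2\Gamma)$ time. For polynomial $\Gamma$, this gives an $O(\log n)$-approximation to influence maximization in $\tilde O(kM)$ time. (Section 4.1)

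3. Deep submodular functions of any size cannot approximate all monotone submodular functions within $o(n^{1/3}/\log^3 n)$. They also have $(1\pm\varepsilon)$-accurate descriptions of polynomial length, in the information-theoretic sense. (Section 4.2)

## 2. PRELIMINARIES

This section defines approximate RI sets and the models that we study.

### 2.1 Problem Definition

Let $V$ be a set of $n\ge2$ candidate seeds. The network may have any number of other nodes. A diffusion model assigns to each target $v$ a function $f_v:2^V\to[0,1]$, its expected activation under each seed set. The *influence* of $S$ is $\sum_v f_v(S)$.

DEFINITION 1 (APPROXIMATE RI SET). *A random set $R\subseteq V$ is an* RI set of distortion $\alpha$ *for $f:2^V\to[0,1]$ if, for every $S\subseteq V$,*
$$\Pr[R\cap S\ne\emptyset]\;\le\; f(S)\;\le\;\alpha\cdot\Pr[R\cap S\ne\emptyset].$$

The RI sets of [21] are those of distortion 1. A *coverage function* is a nonnegative multiple of a function $S\mapsto\Pr[R\cap S\ne\emptyset]$. Thus the least distortion is the multiplicative distance from $f$ to the coverage functions.

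**Problem Statement.** Determine the least distortion that can be guaranteed, as a function of $n$ alone, for the models below.

### 2.2 Diffusion Models

A *concave circuit* is a finite directed acyclic graph with one source for each $u\in V$ and a designated output gate. On a seed set $S$, source $u$ has value $x_u=\mathbf 1[u\in S]$. Every other gate $w$ has value
$$x_w=\varphi_w\Big(\sum_j a_{wj}x_j\Big),$$
where $a_{wj}\ge0$, and $\varphi_w:[0,\infty)\to[0,\infty)$ is nondecreasing and concave with $\varphi_w(0)=0$. The circuit is *capped* if every $\varphi_w(t)$ has the form $\min\{c_w,t\}$ with $c_w\in(0,\infty]$.

Concave circuits compute the deep submodular functions of [5, 11], without their optional signed modular term. Let $\mathcal D$ be the closure of this set of functions under pointwise limits. It is a closed convex cone.

DEFINITION 2 (CONCAVE DIFFUSION MODEL). *A model is* concave *if $f_v\in\mathcal D$ for every target $v$.*

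The main example runs on an arbitrary directed graph, possibly with cycles. It starts from $x(0)=0$ and updates
$$x_v(t+1)=\min\Big\{1,\ \mathbf 1[v\in S]+\varphi_v\Big(\sum_j a_{vj}x_j(t)\Big)\Big\}.$$
Unrolling any number of rounds gives a concave circuit, and the limit $t\to\infty$ also lies in $\mathcal D$. The weights and responses may be random, with any joint law that does not depend on $S$, because $\mathcal D$ is closed under expectation.

The class includes concave interaction networks of the kind studied in economics [1]. It includes the mean-field recursion for threshold behavior among large communities, where $\varphi(t)=\mathbb E[\psi(\mathrm{Poisson}(t))]$ for a nondecreasing concave sequence $\psi$ with $\psi(0)=0$.

### 2.3 Revisiting Exact RI Sets

If $f_v$ has an exact RI set $R$, then $f_v(S)=\mathbb E[\min\{1,|R\cap S|\}]$. So every model supported by [21], including the triggering and continuous-time models, is concave with a single nonlinear layer. Our main theorem is an approximate converse: any number of layers can be replaced by one, at a logarithmic cost.

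## 3. PROPOSED SOLUTION

This section constructs RI sets for a concave circuit in two phases:

1. **Pruning.** We unroll the circuit into a tree and discard the input mass that each seed wastes when it acts alone.
2. **Sampling.** We run branching random walks from the root and collect seeds at the leaves.

Table 1 lists the main notation. All proofs are in the appendix.

| Notation | Description |
|---|---|
| $n$ | the number of candidate seeds |
| $m_p,\ c_p$ | the mass and the cap of a tree node $p$ |
| $y(p)$ | the sum of a leaf vector $y$ over the leaves below $p$ |
| $m^S$ | the vector of leaf masses, set to zero at labels outside $S$ |
| $\Gamma$ | the overload, $\max_p m_p/c_p$ |
| $\ell(p)$ | the level of $p$, $\lfloor\log_2(m_p/c_p)\rfloor$ |
| $L,\ K$ | an upper bound on the levels, and $K=L+1$ |

**Table 1: Main notation.**

### 3.1 A Tree View of Concave Circuits

A *capped tree* is a finite rooted tree with the following data. Each leaf $z$ has a label in $V$ and a mass $m_z>0$. The mass $m_p$ of an internal node is the total mass of its children. Each node has a cap $c_p\in(0,m_p]$, with $c_z=m_z$ at the leaves.

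For a nonnegative vector $y$ on the leaves, define
$$\mathrm{val}_z(y)=y_z,\qquad \mathrm{val}_p(y)=\min\Big\{c_p,\ \sum_{j}\mathrm{val}_j(y)\Big\}.$$
Here and below, $j$ ranges over the children of $p$. We write $o$ for the root. The tree *computes* the function $S\mapsto\mathrm{val}_o(m^S)$. We ignore the zero function, for which $R=\emptyset$ is an exact RI set.

LEMMA 1. *The function of any concave circuit is computed by a capped tree.* □

The tree may be exponentially large, and our algorithms never build it. Call $y$ *feasible* if $y(p)\le c_p$ at every internal node. In that case $\mathrm{val}_o(y)=y(o)$.

LEMMA 2. *(a) For every $y\ge0$, there is a feasible $y^\circ$ with $0\le y^\circ\le y$ and $y^\circ(o)=\mathrm{val}_o(y)$.*

*(b) If $0\le y\le y'$ and $d\ge0$, then*
$$0\le \mathrm{val}_o(y'+d)-\mathrm{val}_o(y')\le \mathrm{val}_o(y+d)-\mathrm{val}_o(y).\qquad\square$$

### 3.2 Pruning Phase

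The overload of an unrolled circuit can be exponential, since one seed can reach a gate along exponentially many paths. However, mass that a seed wastes when acting alone is also useless in the presence of other seeds. Removing it leaves each seed with at most $c_p$ units of mass below any node $p$.

LEMMA 3. *If $f$ is computed by a capped tree, then it is computed by one with $m_o=\sum_{u\in V}f(\{u\})$ and $m_p\le n\,c_p$ for every $p$.* □

This step is exact. It is the only place where $n$ enters the bound on the distortion.

### 3.3 Sampling Phase

Consider a capped tree that computes $f$, has $c_o\le1$, and has all levels at most $L$. By the definition of levels,
$$c_p\;\le\;2^{-\ell(p)}m_p\;<\;2c_p. \tag{1}$$

Algorithm 1 uses *walkers* of types $0,\dots,L$. A walker of type $i$ descends the tree in proportion to mass, and dies on entering a node of level above $i$. It branches only at nodes of level exactly $i$, and only into walkers of smaller types. All random choices are independent.

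**Algorithm 1: RI-Walk**

```
1  Set K = L + 1 and R = ∅.
2  Choose at most one i in [ℓ(o), L], each with probability 2^(-i)·m_o/4,
   and put a walker of type i at the root.
3  while some walker remains do
4      Remove a walker; let i be its type and p its position.
5      if p is a leaf then
6          if i = 0, add the label of p to R with probability 1/K.
7      else
8          Choose a child j with probability m_j/m_p.
9          if ℓ(j) ≤ i, put a walker of type i at j.
10         if i = ℓ(p) then
11             for every child j and every t with ℓ(j) ≤ t < i do
12                 Put Poisson(2^(i-t)·m_j/m_p) walkers of type t at j.
13 return R.
```

By Equation 1, the probabilities in Line 2 sum to at most $c_o\le1$.

Fix $S$. Let $q_{p,i}$ be the probability that a walker of type $i$ at $p$, or one of its descendants, adds a member of $S$ to $R$. Set $q_{p,i}=0$ for $i<\ell(p)$, and define
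$$B_{p,i}=K\,2^{-i}m_p\,q_{p,i},\qquad H_p=\sum_{i=0}^L B_{p,i}.$$
One may think of $B_{p,i}$ as the influence that passes through $p$ on channel $i$. Line 2 gives
$$\Pr[R\cap S\neq\emptyset]=H_o/(4K). \tag{2}$$

LEMMA 4. *At a leaf, $B_{z,0}=m^S_z$ and $B_{z,i}=0$ for $i>0$. At an internal node $p$ of level $\ell$, let*
$$C=K2^{-\ell}m_p,\qquad X=\sum_jB_{j,\ell},\qquad Y=\sum_j\sum_{i<\ell}B_{j,i}.$$
*Then $X\le C$, and*
$$B_{p,\ell}=X+(C-X)\big(1-e^{-Y/C}\big),\qquad B_{p,i}=\sum_jB_{j,i}\quad(i>\ell). \tag{3}$$

Equation 3 is the reason that depth does not matter. Influence already on a channel $i\ge\ell$ passes through $p$ with no loss. Only $Y$ is reduced, and it moves to a strictly higher channel. So each unit of influence is reduced at most $L$ times. Meanwhile, the channel capacities at $p$ form a geometric series with sum $O(Kc_p)$. These two observations give the next lemmas.

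LEMMA 5. $H_o\le 4K\cdot f(S)$. □

LEMMA 6. $H_o\ge f(S)/e$. □

### 3.4 Putting It Together

By Equation 2 and Lemmas 5 and 6, Algorithm 1 has distortion $4e(L+1)$. After pruning, we may take $L=\lfloor\log_2n\rfloor$.

THEOREM 1. *Every $f\in\mathcal D$ with values in $[0,1]$ has an RI set of distortion $4e(1+\log_2n)$. Consequently, every function in $\mathcal D$ is within this factor of a coverage function.* □

This characterizes the models with approximate RI sets, up to a logarithmic factor. If $f_v$ has an RI set of distortion $\beta$, then $g\le f_v\le\beta g$ for some $g\in\mathcal D$, by Section 2.3. Conversely, any such $g$ gives $f_v$ an RI set of distortion $O(\beta\log n)$.

No construction can avoid the logarithm.

THEOREM 2. *For $n=4^d$, there is a function $f\in\mathcal D$ with values in $[0,1]$ for which every RI set has distortion at least $\frac{3}{64}\log_2n$.* □

The example is a 4-ary tree whose caps halve at each depth. The caps force an RI set to be thin at every scale, and such a set rarely meets a random binary subtree.

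## 4. EXTENSIONS

This section turns Theorem 1 into algorithms and derives consequences for deep submodular functions.

### 4.1 Generating RI Sets

Suppose that we are given a capped circuit with $M$ sources, gates, and edges in total. A piecewise-linear response is written as a weighted sum of capped gates, and each unrolled round counts toward $M$. We charge unit time for an arithmetic operation and for a binomial or Poisson draw.

Let $m_w$ be the value of gate $w$ when $S=V$ and all caps are removed. The *overload* of the circuit is $\Gamma=\max\{1,\max_w m_w/c_w\}$. For example, if the weights entering each gate sum to at most 1, then $m_w\le1$, and $\Gamma$ is polynomial whenever the caps are at least inverse polynomial.

THEOREM 3. *Consider a capped circuit of size $M$ and overload $\Gamma$ whose output gate has cap at most 1.*

*(a) An RI set of distortion $4e(1+\log_2n)$ can be generated in $O(n^2M)$ expected time.*

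*(b) An RI set of distortion $4e(1+\log_2\Gamma)$ can be generated in $O(M\log2\Gamma)$ time.* □

Feeding the sets of part (b) to greedy maximum coverage, as in [6, 21], gives the following result.

THEOREM 4. *Suppose that the influence function is given by a capped circuit of size $M$ and overload $\Gamma$. In $O(kM\log^2n\log^2(n\Gamma))$ time, one can find $k$ seeds whose influence is within a factor $O(\log(n\Gamma))$ of the optimum, with probability at least $1-1/n$.* □

**Comparison with Greedy Selection.** The plain greedy algorithm attains the better ratio $1-1/e$, but takes $O(knM)$ time. Theorem 4 removes the factor $n$ at any depth, at the price of a logarithmic ratio.

### 4.2 Application to Deep Submodular Functions

Bilmes and Bai [5] proved that some submodular functions have no exact representation by a concave circuit. Theorem 1 makes this separation polynomial. Indeed, coverage functions cannot approximate all nonnegative monotone submodular functions within $o(n^{1/3}/\log^2n)$ [10, Theorem F.1]. Composing approximations gives the following.

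COROLLARY 1. *Functions in $\mathcal D$ cannot approximate all nonnegative monotone submodular functions within a factor $o(n^{1/3}/\log^3n)$.* □

Next, we show that the logarithmic loss comes from the form of RI sets, since other short descriptions can be arbitrarily accurate. Dividing each node's value by its mass puts a capped tree in the form
$$U_z(S)=\mathbf 1[\text{label of }z\in S],\qquad U_p=\min\Big\{r_p,\ \sum_jP_{pj}U_j\Big\}, \tag{4}$$
where $r_p\in[0,1]$ and $P_{pj}$ are transition probabilities. This is the value of an optimal stopping problem for a random walk down the tree. Let $\mathcal U$ be the class of all root functions of this form.

Fix an integer $J\ge1$ and let $\delta=1/J$. Let $\mathcal G$ consist of the maps
$$t\mapsto\min\{r,t\}\quad\text{and}\quad t\mapsto t-\min\{(t-r)_+,\delta\},\qquad r\in\{0,\delta,\dots,1\}.$$
Let $\mathcal W_0$ be the convex hull of $0$ and the functions $\mathbf 1[u\in S]$. Let $\mathcal W_{d+1}$ be the convex hull of $\{g\circ W: g\in\mathcal G,\ W\in\mathcal W_d\}$.

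LEMMA 7. *Every function in $\mathcal U$ is within $2\delta$, on all seed sets, of a function in $\mathcal W_D$, where $D=J^2(J+1)$.* □

Networks of bounded depth have bounded statistical complexity. Together with Lemma 3, this yields our last theorem.

THEOREM 5. *For every $n$ and $\varepsilon\in(0,1)$, there is a decoding rule with the following property. For every $f\in\mathcal D$, there is a string of $\tilde O(n^8/\varepsilon^5)$ bits from which, together with the $n$ values $f(\{u\})$, the rule recovers every $f(S)$ within a factor $1\pm\varepsilon$.* □

**Remark.** We do not claim that encoding or decoding is efficient. Even so, the statement fails for general monotone submodular functions, whose polynomial-size sketches must lose a factor $\tilde\Omega(n^{1/3})$ [4].

## 5. RELATED WORK

Kempe et al. [14] introduced the triggering and general threshold models, and Mossel and Roch [17] proved that submodular threshold functions give submodular influence. Borgs et al. [6] introduced reverse sampling, and Tang et al. [21] gave its model-independent form. Seddighin [19] and Zhang [23] recently removed the factor $k$ from its running time for independent cascades, and Zhang also treats triggering models. All of these algorithms use exact RI sets.

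Exact RI sets exist precisely when the differences of $f_v$ alternate in sign at every order and $f_v(\emptyset)=0$. This is the finite case of Choquet's theorem [9]. Salek et al. [18] used the same condition to identify the triggering models among threshold models. Chen et al. [8] and Chen [7] studied how alternation passes from nodes to networks. These results do not bound the distortion when the condition fails.

The closest earlier work is by Devanur et al. [10], who compare classes of submodular functions and treat one layer of caps. Badanidiyuru et al. [3] give $(1+\varepsilon)$-sketches for coverage functions. Theorems 1 and 5 concern unrestricted depth.

Several ingredients are borrowed. Writing a concave response as a sum of caps is standard [20]. Lemma 3 applies the polymatroid principle of replacing a set by a basis [12]. The typed walkers resemble the RESTART method of rare-event simulation [22]. Theorem 2 adapts energy arguments for percolation on trees [16]. Theorem 5 uses the layer-by-layer moment bound of Golowich et al. [13].

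## 6. CONCLUSION

Concave diffusion models have RI sets of distortion $O(\log n)$, regardless of network size and duration, and this is tight. Two questions remain open.

The first is whether the same bound holds for the finite general threshold model with concave responses. Its nodes pass on random binary states, and our tree representation does not apply to it.

The second is whether concave circuits of arbitrary depth and overload admit a $(1-1/e-\varepsilon)$-approximation in near-linear time. Theorem 4 falls short of this in both the ratio and the restriction on overload.

## APPENDIX

**Proof of Lemma 1.** Over all seed sets, each $\varphi_w$ is evaluated at finitely many points. Replace it by its linear interpolation through these points and $0$, held constant after the last point. The result is concave and nondecreasing, so it equals $\sum_h\beta_h\min\{t_h,t\}$ for some $\beta_h\ge0$ and $t_h>0$. Hence we may assume that the circuit is capped.

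Create one tree node for each directed path of positive-weight edges that ends at the output. Its children are its extensions by one edge at the start. For a path $p$ starting at $w$, let $\pi(p)$ be the product of its edge weights. If $w$ is a source, give $p$ the label $w$ and the mass $\pi(p)$. Otherwise give it the cap $\pi(p)c_w$. By induction, $\mathrm{val}_p(m^S)=\pi(p)\,x_w(S)$.

Finally, delete the nodes of zero mass and replace each $c_p$ by $\min\{c_p,m_p\}$. This changes no value on vectors $y\le m^V$. □

**Proof of Lemma 2.** (a) For an internal node $p$, let $\rho_p=\mathrm{val}_p(y)/\sum_j\mathrm{val}_j(y)$, with $0/0=1$. Let $y^\circ_z$ be $y_z$ times the product of $\rho$ over the proper ancestors of $z$. Induction from the leaves gives
$$y^\circ(p)=\mathrm{val}_p(y)\prod_{p'\text{ a proper ancestor of }p}\rho_{p'}. \tag{5}$$
This is at most $c_p$ at internal nodes, and equals $\mathrm{val}_o(y)$ at the root.

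(b) We prove the statement for every node, by induction from the leaves, where it is immediate. Let $s=\sum_j\mathrm{val}_j$, $\varphi(t)=\min\{c_p,t\}$, and $\Delta=s(y'+d)-s(y')$. By induction, $s(y)\le s(y')$ and $0\le\Delta\le s(y+d)-s(y)$. Since $\varphi$ is nondecreasing and concave,
$$0\le\varphi(s(y')+\Delta)-\varphi(s(y'))\le\varphi(s(y)+\Delta)-\varphi(s(y))\le\varphi(s(y+d))-\varphi(s(y)).\qquad\square$$

**Proof of Lemma 3.** For $u\in V$, let $a^u=m^{\{u\}}$ and $\mu^u=(a^u)^\circ$. Then $\mathrm{val}_o(\mu^u)=\mathrm{val}_o(a^u)=f(\{u\})$. So the increment $a^u-\mu^u$ adds nothing at $\mu^u$. By Lemma 2(b), it adds nothing at any vector $y\ge\mu^u$. Applying this once for each $u\in S$,
$$\mathrm{val}_o\Big(\sum_{u\in S}\mu^u\Big)=\mathrm{val}_o\Big(\sum_{u\in S}a^u\Big)=f(S).$$

The vector $\mu^u$ is supported on the leaves labeled $u$. Hence the tree with leaf masses $\sum_u\mu^u$ still computes $f$. Its root has mass $\sum_uf(\{u\})$. Since each $\mu^u$ is feasible, each internal node has mass at most $nc_p$. Delete the nodes of zero mass and lower each cap to $\min\{c_p,m_p\}$. These properties are preserved. □

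**Proof of Lemma 4.** The values at the leaves follow from Line 6. At an internal node, Lines 8–9 lead to a member of $S$ with probability
$$\sum_j\frac{m_j}{m_p}\,q_{j,i}=\frac{\sum_jB_{j,i}}{K2^{-i}m_p}.$$
For $i>\ell$ nothing else happens, which gives the second identity in Equation 3.

For $i=\ell$, this probability is $X/C$, so $X\le C$. Independently, the number of walkers from Line 12 that lead to a member of $S$ is Poisson with mean
$$\sum_j\sum_{t<\ell}2^{\ell-t}\frac{m_j}{m_p}\,q_{j,t}=\frac YC.$$
Thus $q_{p,\ell}=1-(1-X/C)e^{-Y/C}$. Multiplying by $C$ gives the first identity. □

**Proof of Lemma 5.** Since $(C-X)(1-e^{-Y/C})\le Y$, Equation 3 gives
$$H_p\le\sum_jH_j. \tag{6}$$
Since $q_{p,i}\le1$, Equation 1 gives
$$H_p\le Km_p\sum_{i\ge\ell(p)}2^{-i}\le4Kc_p.$$
At a leaf, $H_z=m_z^S$. By induction, $H_p\le4K\,\mathrm{val}_p(m^S)$ for every $p$. □

**Proof of Lemma 6.** Let $y=(m^S)^\circ$. It is feasible, and $y(o)=f(S)$. Run the recursion in Equation 3 from the leaf values $B_{z,0}=y_z$ in place of $m_z^S$. The expression $C-(C-X)e^{-Y/C}$ is nondecreasing in $X\le C$ and in $Y$, so no value increases. It therefore suffices to bound the new $H_o$ from below. Equation 6 still holds, and gives $H_p\le y(p)$ for every $p$.

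Consider an internal node $p$ of level $\ell$. By feasibility and Equation 1,
$$X+Y\le\sum_jH_j\le y(p)\le c_p\le C/K.$$
Let $\theta=1-1/K$. Using $1-e^{-t}\ge t(1-t)$ for $t\ge0$,
$$(C-X)\big(1-e^{-Y/C}\big)\ge Y\Big(1-\frac XC\Big)\Big(1-\frac YC\Big)\ge\theta Y.$$

Define $\Psi_p=\sum_i\theta^{L-i}B_{p,i}$, with $0^0=1$. Every channel $i$ that contributes to $Y$ has $i\le\ell-1$, and so $\theta^{L-\ell}\cdot\theta\ge\theta^{L-i}$. The other channels pass through $p$ unchanged. Therefore $\Psi_p\ge\sum_j\Psi_j$, and
$$H_o\ge\Psi_o\ge\theta^L\,y(o)=\Big(1-\frac1{L+1}\Big)^Lf(S)\ge f(S)/e.\qquad\square$$

**Proof of Theorem 1.** Suppose first that $f$ is computed by a concave circuit. Add an output gate with cap 1, and apply Lemmas 1 and 3. The resulting tree has $c_o\le1$ and levels at most $L=\lfloor\log_2n\rfloor$. By Equation 2 and Lemmas 5 and 6,
$$\frac{f(S)}{4e(L+1)}\le\Pr[R\cap S\ne\emptyset]\le f(S).$$

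In general, $f$ is a limit of circuit functions $f_h$, and hence of the circuit functions $\min\{1,f_h\}$. The distributions on $2^V$ form a compact set, so the laws of their RI sets have a convergent subsequence. The limit satisfies the same inequalities for $f$.

For the last statement, scale a nonzero $f\in\mathcal D$ by $1/f(V)$. □

**Proof of Theorem 2.** Take the complete 4-ary tree of depth $d$. Give its leaves distinct labels and mass $2^{-d}$, and give each node at depth $t$ the cap $2^{-t}$. Let $f$ be the function computed, and let $R$ be an RI set of distortion $\alpha$ for $f$.

Independently of $R$, let each internal node select two of its four children uniformly at random. Let $A$ be the set of leaves reached from the root through selected children. Then $f(A)=1$ always, so $\Pr[R\cap A\ne\emptyset]\ge1/\alpha$.

Given $R$, let $h_p$ be the probability that a leaf in $R$ is reached from $p$ through selected children. A given child is selected with probability $1/2$, and a given pair with probability $1/6$. Hence
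$$h_p=\frac12\sum_jh_j-\frac16\sum_{j<j'}h_jh_{j'},\qquad h_p^2\le\frac14\sum_jh_j^2+\frac12\sum_{j<j'}h_jh_{j'}.$$
With $\Phi(h)=h+h^2/3$, the cross terms cancel, and
$$\Phi(h_p)\le\frac12\sum_j\Phi(h_j)-\frac1{12}\sum_jh_j^2. \tag{7}$$

Write $\langle g\rangle_t=2^{-t}\,\mathbb E_R\sum_{p\text{ at depth }t}g_p$, and let $E_t=\langle\Phi(h)\rangle_t$. Equation 7 gives
$$E_{t-1}\le E_t-\tfrac16\langle h^2\rangle_t.$$

For $p$ at depth $t$, the event $h_p>0$ requires $R$ to meet the leaves below $p$. That set has $f$-value at most $2^{-t}$, so $\langle\mathbf 1[h>0]\rangle_t\le2^{-t}\cdot4^t\cdot2^{-t}=1$. By the Cauchy–Schwarz inequality and $\Phi(h)\le4h/3$,
$$\langle h^2\rangle_t\ge\langle h\rangle_t^2\ge\tfrac9{16}E_t^2.$$

Thus $E_{t-1}\le E_t-\frac3{32}E_t^2$. All $E_t$ are positive, because $E_t\ge E_0\ge\Pr[R\cap A\ne\emptyset]\ge1/\alpha$. It follows that $1/E_{t-1}\ge1/E_t+3/32$. Therefore $\alpha\ge1/E_0\ge3d/32=\frac3{64}\log_2n$. □

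**Proof of Theorem 3.** (a) We run Algorithm 1 on the pruned tree, with $L=\lfloor\log_2n\rfloor$, without building the tree.

First evaluate the circuit on each singleton, in $O(nM)$ total time. This gives, for every seed $u$ and gate $w$, the value $x_w(\{u\})$ and the ratio $\rho_w^u$ used in Lemma 2(a). For a path $p$ starting at $w$, Equation 5 shows that $\mu^u(p)$ equals $\pi(p)\,x_w(\{u\})$ times the product of $\rho^u$ over the later gates of $p$.

Each walker carries $\pi(p)$ and these $n$ products. It can then compute the masses, caps, and levels of all children of $p$ in $O(n\cdot\mathrm{indeg}(w))$ time.

The expected number of walkers of type $i\ge\ell(p)$ that visit $p$ is $2^{-i}m_p/4$. This holds at the root by Line 2. It passes to a child $j$ through Lines 8–9 when $i\ge\ell(p)$, and through Line 12 when $i<\ell(p)$. So at most $m_p/2$ walkers visit $p$ in expectation.

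Among the paths starting at a fixed gate, none is an ancestor of another. Their total mass is thus at most $m_o\le n$. Each gate is therefore visited $O(n)$ times in expectation, and the expected time is $O(n^2M)$.

(b) Use the unpruned tree, with $L=\lfloor\log_2\Gamma\rfloor$. A path $p$ starting at $w$ now has mass $\pi(p)m_w$ and cap $\pi(p)\min\{c_w,m_w\}$. Its level and transition probabilities depend only on $w$. So it suffices to store the number of walkers of each type at each gate.

Process the gates in reverse topological order. For each type, Lines 8–9 become a multinomial draw, which takes one binomial draw per edge. Line 12 becomes one Poisson draw per edge and type, and Line 6 becomes one binomial draw per source. The total time is $O(M(L+1))$. □

**Proof of Theorem 4.** Let $f$ be the influence function, and let $OPT$ be its maximum over sets of size $k$. By subadditivity, $f(V)/n\le OPT\le f(V)$. We try every guess $g=2^{-i}f(V)$ with $0\le i\le\lceil\log_2n\rceil$, evaluate the resulting seed sets exactly, and return the best. One guess satisfies $g\le OPT\le2g$.

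For a guess $g$, add an output gate that computes $f_g=\min\{1,f/g\}$. In the unpruned tree of $f$, the vector $m^V/\Gamma$ is feasible, so $m_o\le\Gamma f(V)$. The new circuit therefore has overload at most $2n\Gamma$. Theorem 3(b) supplies RI sets for $f_g$ of distortion $\alpha=4e(1+\log_2(2n\Gamma))$. Draw $T=\Theta(\alpha k\log n)$ of them independently, and let $S$ be the output of greedy maximum coverage.

Consider the correct guess. Let $p^*$ be the largest probability with which a size-$k$ set meets an RI set. An optimal seed set has $f_g=1$, so $p^*\ge1/\alpha$. Choose the constant in $T$ large enough. By the Chernoff bound and a union bound over at most $n^k$ sets, all empirical hitting frequencies are then within $p^*/10$ of their means, with probability at least $1-1/n$. On that event,
$$f_g(S)\ge\Pr[R\cap S\ne\emptyset]\ge(1-1/e)\cdot0.9p^*-0.1p^*\ge\frac1{3\alpha}.$$
Hence $f(S)\ge OPT/(6\alpha)$.

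There are $O(\log n)$ guesses. Each uses $T$ samples of cost $O(M\log(n\Gamma))$, which dominates the cost of greedy coverage. This gives the stated running time. □

**Proof of Lemma 7.** Round every $r_p$ in Equation 4 up to a multiple of $\delta$. By induction, this raises each $U_p$ by at most $\delta$. From now on, $r_p$ and $U_p$ denote the rounded versions.

*Softening the caps.* For an internal node $p$, let $e_p$ be the probability that the walk from $p$ meets no later internal node $p'$ with $r_{p'}\le r_p$. Let $s_p=\min\{1,e_p/\delta\}$. Choose $g_p\in\mathcal G$ by
$$g_p(t)=\begin{cases}\min\{r_p,t\}&\text{if }e_p>\delta,\\ t-\min\{(t-r_p)_+,\delta\}&\text{otherwise.}\end{cases}$$
Define $W_z=U_z$ at the leaves, and
$$W_p=(1-s_p)\,t_p+s_p\,g_p(t_p),\qquad t_p=\sum_jP_{pj}W_j.$$
This is a nondecreasing function of $t_p$, and it lies between $\min\{r_p,t_p\}$ and $t_p$. In particular, $W$ is a $[0,1]$-valued submartingale along the walk.

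We claim that $W_p\le r_p+\delta$ at every internal node, by induction from the leaves. This is immediate if $e_p>\delta$. Otherwise, stop the walk at the first later internal node with $r_{p'}\le r_p$, or at a leaf if there is none. Optional stopping and the induction hypothesis give $t_p\le r_p+\delta+e_p$. At $t_p=r_p+\delta+e_p$, the formula for $W_p$ equals $r_p+\delta$. The claim follows by monotonicity.

Thus $\min\{r_p,t_p\}\le W_p\le\min\{r_p+\delta,t_p\}$. Another induction gives $U_p\le W_p\le U_p+\delta$. So $W_o$ exceeds the original, unrounded function by an amount in $[0,2\delta]$.

*Truncating the depth.* Walk down from the root, and mark each visited internal node $p$ with probability $s_p$. The expectation of $\sum e_p$ along the walk is the expected number of visited internal nodes whose $r_p$ is strictly smaller than that of every later internal node. Such nodes have distinct values of $r_p$, so there are at most $J+1$ of them. The expected number of marks is therefore at most $J(J+1)$.

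Set $W^{(-1)}\equiv0$. For $d\ge0$, set $W_z^{(d)}=U_z$ at the leaves, and
$$W_p^{(d)}=(1-s_p)\sum_jP_{pj}W_j^{(d)}+s_p\,g_p\Big(\sum_jP_{pj}W_j^{(d-1)}\Big).$$
Then $W_p^{(d)}\in\mathcal W_d$. Each $g_p$ is nondecreasing and 1-Lipschitz, so induction gives
$$0\le W_p-W_p^{(d)}\le\Pr[\text{the walk from }p\text{ has more than }d\text{ marks}].$$
For $p=o$ and $d=D$, Markov's inequality bounds the right side by $\delta$. Hence $W_o^{(D)}$ is within $2\delta$ of the original function. □

**Proof of Theorem 5.** A class *$\gamma$-shatters* $S_1,\dots,S_N$ if there are numbers $b_i$ with the following property: for every $\sigma\in\{\pm1\}^N$, some member $U$ satisfies $\sigma_i(U(S_i)-b_i)\ge\gamma$ for all $i$. We use two published results.

* **Contraction** [15, Equation 4.20]. Let $T\subset\mathbb R^N$ be bounded, let $g$ be 1-Lipschitz with $g(0)=0$, and let $G$ be convex and increasing. For independent uniform signs $\sigma_i$,
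$$\mathbb E\,G\Big(\sup_{t\in T}\sum_i\sigma_ig(t_i)\Big)\le\mathbb E\,G\Big(\sup_{t\in T}\sum_i\sigma_it_i\Big).$$
* **Covering** [2]. Suppose that a class of $[0,1]$-valued functions on $Q\ge2$ points does not $(\eta/4)$-shatter more than $\Delta\ge1$ points, where $0<\eta<1$. Then it has an $\eta$-cover in the maximum norm of size $\exp(O(\Delta\log^2(Q/\eta)))$.

*Shattering bound.* Fix $S_1,\dots,S_N$ and $\lambda>0$. Let
$$A_d=\mathbb E\sup_{W\in\mathcal W_d}\exp\Big(\lambda\sum_i\sigma_iW(S_i)\Big).$$
Taking a convex hull does not change the supremum of a linear functional. Hence $A_0\le(n+1)e^{\lambda^2N/2}$. Bounding the maximum over $g\in\mathcal G$ by a sum and applying contraction gives $A_{d+1}\le|\mathcal G|A_d$. By Jensen's inequality and the best choice of $\lambda$,
$$\mathbb E\sup_{W\in\mathcal W_D}\sum_i\sigma_iW(S_i)\le\sqrt{2N\Lambda},\qquad\Lambda=D\ln|\mathcal G|+\ln(n+1).$$

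If $\mathcal U$ $\gamma$-shatters these sets, then Lemma 7 gives $\gamma N\le2\delta N+\sqrt{2N\Lambda}$. Take $J=\lceil4/\gamma\rceil$. Since $|\mathcal G|\le2(J+1)$,
$$N\le8\Lambda/\gamma^2=O\big(\gamma^{-5}\log(2/\gamma)+\gamma^{-2}\log n\big).$$
Apply the covering result with $\eta=\varepsilon/n$ and $Q=2^n$. It gives a fixed $\eta$-cover of $\mathcal U$ whose members can be indexed by $\tilde O(n^7/\varepsilon^5)$ bits. The same finite set covers the closure of $\mathcal U$.

*Encoding.* Given $f\in\mathcal D$, order the seeds so that $f(\{u_1\})\ge\dots\ge f(\{u_n\})$, breaking ties by a fixed rule. Let
$$f_i(S)=f(S\cap\{u_i,\dots,u_n\}),\qquad \tau_i=\sum_{h\ge i}f(\{u_h\})\le n\,f(\{u_i\}).$$
Each $f_i$ lies in $\mathcal D$. If $\tau_i=0$, then $f_i=0$ by subadditivity. Otherwise, Lemmas 1 and 3 show that $f_i/\tau_i$ lies in the closure of $\mathcal U$. We store the index of a cover member $\hat U_i$ within $\eta$ of it. This uses $\tilde O(n^8/\varepsilon^5)$ bits in total.

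*Decoding.* For a nonempty $S$, let $u_i$ be its first element in the order. Return $\tau_i\hat U_i(S)$, or $0$ if $\tau_i=0$. We have $f(S)=f_i(S)\ge f(\{u_i\})$, so the error is at most $\eta\tau_i\le\varepsilon f(S)$. For $S=\emptyset$, return $0$. □
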